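\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Hb}{H_{\mathrm b}}
\newcommand{\E}{\mathbb E}

\title{The Exact Distortion Limit for Exchanging a Doubly Symmetric Binary Source over Symmetric Additive Two-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals exchange the components of a doubly symmetric binary source, at a common Hamming distortion $D$, over a two-way channel with modulo-additive or additive white Gaussian noise. The two noise processes are independent and the two directions have equal capacities. The minimum distortion is determined for every source correlation, capacity and transmission rate. The main step is the evaluation of Kaspi's two-way sum-rate-distortion function for this source, with equal distortions and no limit on the number of messages. We prove that it is the value of an explicit linear program over probability measures on a triangle, in which a one-parameter family of inequalities accounts for all of the interaction. For sufficiently small $D$ the program is solved by a scalar differential equation, and the rate per direction exceeds the conditional rate-distortion function by $\Gamma D^2+O(D^3)$ with an explicit $\Gamma>0$.
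\end{abstract}

\section{Introduction}

In Shannon's two-way channel (TWC) \cite{Shannon}, both terminals transmit at once and may adapt their inputs to what they have received. For TWCs with modulo-additive noise or additive white Gaussian noise (AWGN), the capacity region is known and is attained without adaptation \cite{Han,Song}. Weng, Alajaji and Linder \cite{WAL} asked which distortions are achievable when correlated sources are exchanged over such channels, and they studied two examples. For jointly Gaussian sources they obtained a complete answer. For the doubly symmetric binary source (DSBS) with crossover probability $\delta$, their bounds do not meet. The achievability bound uses the Wyner--Ziv rate \cite{WZ}, while the converse amounts to the conditional rate-distortion (RD) function $\Hb(\delta)-\Hb(D)$.

The later work \cite{WAL2} contains a general adaptive scheme and complete coding theorems in four settings, none of which covers lossy transmission of a DSBS. The difficulty is already present on noiseless links. Kaspi \cite{Kaspi} described the two-way RD region for a fixed number of messages, and Maor and Merhav \cite{MM} proved a matching separation theorem for a pair of independent one-way channels. These descriptions need one auxiliary variable per message, whereas a TWC places no limit on the number of messages. Ma and Ishwar characterized the limit implicitly, as an extremal separately concave functional \cite{MI}. They also showed that interaction can beat the Wyner--Ziv rate for a DSBS under erasure distortion \cite{MI2}. The limit has been evaluated for computing the AND of two bits \cite{MI,BGPW}, but we know of no evaluation for reproducing the two components of a DSBS under Hamming distortion. The non-interactive problem with one common decoder is a different one; for the DSBS with equal distortions it was recently solved on part of the parameter range \cite{CSX}.

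This paper settles the binary example of \cite{WAL} when the two directions have equal capacities and equal distortion targets. We show that, for all $\delta\in(0,1/2)$ and $D>0$, the unlimited-message RD function is the value of the linear program (\ref{eq:LP}). No reference to messages or rounds remains in this program, and it yields a complete joint source-channel coding theorem. For small $D$ we also find an optimizer explicitly. In that regime the Wyner--Ziv penalty of order $D$ shrinks to one of order $D^2$, so neither bound of \cite{WAL} is tight.

Several tools are borrowed. The link between protocols, martingales and separately convex functions is from \cite{AH,MI,BGPW}, and the optimizer at small $D$ resembles the continuous protocols for AND in \cite{MI,BGPW}. Our test functions are variants of the separately convex function $x_+y_+$, and one step uses Tartar's four-point configuration \cite{Tartar,AH}. The reduction from channel to source coding is standard \cite{Kaspi,MM,BR}. The new part is the choice of the constraints in (\ref{eq:M}) and the proof that no others are needed.

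Section~II gives the model and the coding theorems. Section~III evaluates the two-way RD function, Section~IV treats small distortions, and Section~V concludes.

\section{Lossy Transmission over Additive Two-Way Channels}

\subsection{System Model}

Logarithms are natural, $\Hb$ is the binary entropy function, and $x_+=\max(x,0)$. Fix $\delta\in(0,1/2)$ and put $\rho=1-2\delta$. The source pairs are independent copies of $(U_1,U_2)\in\{-1,1\}^2$, whose distribution is $(1+\rho u_1u_2)/4$. Terminal $i$ observes $U_i^K$, and at time $n\le N$ it receives
\[
Y_{in}=X_{1n}+X_{2n}+Z_{in},\qquad i=1,2.
\]
Either the addition is in a finite cyclic group, or it is real addition with Gaussian noise and average power constraints. The noise processes are i.i.d.\ and are independent of each other and of the sources. We assume that the one-way channels $X_1\mapsto X_1+Z_2$ and $X_2\mapsto X_2+Z_1$ have the same capacity $C>0$. For the binary channel of \cite{WAL} with both noise levels equal to $\epsilon$, we have $C=\log2-\Hb(\epsilon)$.

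The input $X_{in}$ is any function of $(U_i^K,Y_i^{n-1})$. Terminal $i$ estimates the other source from $(U_i^K,Y_i^N)$.

\begin{definition}
A pair $(D_1,D_2)$ is achievable at rate $r>0$ if there are codes with $K/N\to r$ for which the expected fraction of errors in the estimate of $U_i^K$ has limit superior at most $D_i$, $i=1,2$.
\end{definition}

\subsection{Protocols and a Linear Program}

A \emph{protocol} is a sequence $W=(W_1,\dots,W_k)$ of alternating messages about one pair $(U_1,U_2)$. Each message depends on the sender's symbol, the sender's private randomness and the earlier messages. The protocol is \emph{finite} if the messages take finitely many values. Let $\mathcal I(W)=I(U_1;W|U_2)+I(U_2;W|U_1)$. Let $\mathcal E(W)$ be the sum of the least error probabilities with which the terminals can then guess each other's symbol. The two-way RD function, per direction, is
\[
R_\infty(D)=\inf\{\mathcal I(W)/2:\ W\text{ finite},\ \mathcal E(W)\le 2D\},
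\]
where $k$ is unrestricted.

On $[-1,1]$ define
\[
\varphi(v)=\sum_{u=\pm1}\frac{(1+\rho u)(1+uv)}{2}\log(1+uv)-(1+\rho v)\log(1+\rho v),
\]
and let $A$ and $B$ be its even and odd parts. All three vanish at $0$ together with their derivatives. With
\[
q(v)=\frac{1-\rho^2}{(1-v^2)(1-\rho^2v^2)},
\]
we have $A''=q$, $B''=-\rho vq$ and $p:=\varphi''=(1-\rho v)q$. In particular, $\varphi\ge0$ and $B'\le0$. Put
\begin{align*}
J(s,t)&=A(s)+tB(s)+A(t)+sB(t)\ \ge 0,\\
\gamma(s,t)&=\tfrac12(|s|-\rho)_+(1-t\sgn s)+\tfrac12(|t|-\rho)_+(1-s\sgn t).
\end{align*}
A function on $[-1,1]^2$ is called \emph{symmetric} if it is invariant under $(s,t)\mapsto(t,s)$ and $(s,t)\mapsto(-s,-t)$, as $J$ and $\gamma$ are. These maps fold the square onto the triangle $\Omega=\{(s,t):|t|\le s\le1\}$. We call $s$ the \emph{level} of $(s,t)\in\Omega$.

\begin{definition}
Let $\mathcal M$ be the set of probability measures $\mu$ on $\Omega$ such that
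\begin{equation}\label{eq:M}
\Phi_\mu(z):=\int(s-z)_+(t+z)\,d\mu(s,t)\ge0\qquad\text{for all }z\in[0,1).
\end{equation}
For $D\ge0$, let
\begin{equation}\label{eq:LP}
R^*(D)=\min\Big\{\frac12\int J\,d\mu:\ \mu\in\mathcal M,\ \int\gamma\,d\mu\ge2(\delta-D)\Big\}.
\end{equation}
\end{definition}

The uniform measure on the two points $(1,\pm1)$ is always feasible. Both $R^*$ and $R_\infty$ are finite, convex and nonincreasing, and they vanish for $D\ge\delta$.

A \emph{bi-martingale} is a martingale in $[-1,1]^2$, with finitely many steps, that changes at most one coordinate per step. It is \emph{finite} if its probability space is finite. Let $E_z$ be the symmetric function that equals $(s-z)_+(t+z)$ on $\Omega$.

\begin{lemma}\label{lem:protocol}
Each $E_z$ is convex in each variable separately. Every protocol determines a bi-martingale starting at $(0,0)$ whose endpoint $(S,T)$ satisfies
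\begin{equation}\label{eq:IE}
\mathcal I(W)=\E J(S,T),\qquad \mathcal E(W)=2\delta-\E\gamma(S,T).
\end{equation}
The folded law of $(S,T)$ belongs to $\mathcal M$. Every finite bi-martingale starting at $(0,0)$ comes from a finite protocol.
\end{lemma}

\begin{proof}
For $0\le t\le z$, the piecewise affine function $E_z(\cdot,t)$ has successive slopes $t-z,\,0,\,t+z$. For $t>z$, its slopes are $t-z,\,t+z$. Separate convexity follows by symmetry.

Let $Q$ be the law obtained by running the protocol on independent uniform signs. The likelihood of $W^j$ is a product of one factor per terminal. Under $Q$, the two terminals' symbols and private randomness therefore remain independent given $W^j$. Hence $\E_Q[(U_1,U_2)|W^j]$ is a bi-martingale. If $(s,t)$ is its endpoint for the transcript $w$, the actual law of $(W,U_1,U_2)$ is
\[
Q(dw)\,\tfrac14(1+\rho u_1u_2)(1+su_1)(1+tu_2).
\]
Averaging $\log[(1+su_1)/(1+\rho su_2)]$ gives $I(U_1;W|U_2)=\E_Q[A(S)+TB(S)]$.

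By the product form, terminal 2's private randomness does not help it to guess $U_1$ given $(W,U_2)$. The guess $U_2$ errs with probability $\delta$. Reversing this guess helps exactly when $|s|>\rho$ and $u_2=-\sgn s$, and it then gains $Q(dw)(|s|-\rho)(1-t\sgn s)/2$. This proves (\ref{eq:IE}). Jensen's inequality, applied step by step, gives $\E_QE_z(S,T)\ge E_z(0,0)=0$, which is (\ref{eq:M}).

Conversely, terminal 1 realizes a step from $s$ to $s'$ of probability $\pi$ by announcing it with probability $\pi(1+s'U_1)/(1+sU_1)$. Terminal 2 acts likewise. Empty messages make the turns alternate.
\end{proof}

\subsection{Necessary and Sufficient Transmission Conditions}

\begin{lemma}[\textbf{Achievability}]\label{lem:ach}
If $rR_\infty(D)<C$, then $(D,D)$ is achievable at rate $r$.
\end{lemma}

\begin{proof}
Choose a finite protocol with $r\mathcal I(W)/2<C$ and $\mathcal E(W)\le2D$. By Kaspi's theorem \cite{Kaspi}, \cite[Sec.~20.3]{EK}, there are block source codes with $k$ fixed-length messages whose sum rate and two distortions are asymptotically at most $\mathcal I(W)$ and the two error probabilities of $W$. Use such a code on half of the source block, and use it with the terminals' roles exchanged on the other half. In each of the $k$ rounds, the two directions then carry messages of equal length. After subtracting its own input, each terminal sees a one-way channel of capacity $C$. All messages can thus be delivered with vanishing error probability in at most $K\mathcal I(W)/(2C)+o(K)$ channel uses. Each distortion is asymptotically at most $\mathcal E(W)/2$.
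\end{proof}

\begin{lemma}[\textbf{Converse}]\label{lem:conv}
If $(D_1,D_2)$ is achievable at rate $r$ and $D_1+D_2\le 2D$ with $D>0$, then $rR^*(D)\le C$.
\end{lemma}

\begin{proof}
Let $\Pi=(X_{1n}+Z_{2n},\,X_{2n}+Z_{1n})_{n\le N}$. Each $X_{in}$ is a function of $U_i^K$ and the past of $\Pi$. Since the noises are independent, $\Pi$ is the transcript of a protocol for the source blocks, with $Z_2^N$ and $Z_1^N$ as the private randomness of terminals 1 and 2. The chain rule gives
\[
I(U_1^K;\Pi|U_2^K)\le\sum_nI(X_{1n};X_{1n}+Z_{2n})\le NC.
\]
Put $O_j=(U_{11},\dots,U_{1,j-1},U_{2,j+1},\dots,U_{2K})$. Since the source is memoryless,
\[
\sum_jI(U_{1j};\Pi|U_{2j},O_j)\le\sum_jI(U_{1j};\Pi|U_1^{j-1},U_2^K)\le NC .
\]
Expanding in the reverse order gives the same bound with the terminals exchanged.

Given $O_j$, the remaining symbols $U_{1,j+1},\dots,U_{1K}$ and $U_2^{j-1}$ act as independent private randomness. So $\Pi$ is then a protocol for $(U_{1j},U_{2j})$. Apply Lemma~\ref{lem:protocol} and average the resulting measures over $O_j$ and $j$. This shows that $R^*$, evaluated at the mean of the code's two distortions, is at most $NC/K$. Let $K\to\infty$ and use the monotonicity of $R^*$ and its continuity on $(0,\infty)$.
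\end{proof}

The two lemmas involve different functions. Our main result, proved in Section~III, is that these functions agree.

\begin{theorem}[\textbf{The Two-Way RD Function of the DSBS}]\label{thm:main}
For every $\delta\in(0,1/2)$ and $D>0$, we have $R_\infty(D)=R^*(D)$.
\end{theorem}

\begin{theorem}[\textbf{A Joint Source-Channel Coding Theorem}]\label{thm:jscc}
Consider a DSBS with $\delta\in(0,1/2)$ and a modulo-additive or AWGN TWC with independent noises and capacity $C>0$ in each direction. For $D>0$, the pair of Hamming distortions $(D,D)$ is achievable at rate $r$ if and only if
\[
r\cdot R^*(D)\le C.
\]
If this condition fails, no pair with $D_1+D_2\le2D$ is achievable.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:ach} and \ref{lem:conv} with Theorem~\ref{thm:main}. If $rR^*(D)=C$, convexity gives $rR^*(D')<C$ for every $D'>D$, and a diagonal sequence of codes achieves $(D,D)$.
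\end{proof}

\section{Evaluation of the Two-Way RD Function}

Fix $\lambda>0$ and put $G=J-\lambda\gamma$. Then $G(s,t)=F(s,t)+F(t,s)$, where
\[
F(v,s)=f(v)+sg(v),\quad f(v)=A(v)-\tfrac\lambda2(|v|-\rho)_+,\quad g(v)=B(v)+\tfrac\lambda2\sgn(v)(|v|-\rho)_+ .
\]
Here $f$ is even and $g$ is odd, and
\begin{equation}\label{eq:Fphi}
F(v,s)=\varphi(v)-(1-s)g(v),\qquad g(v)<\lambda v/2\qquad(v>0).
\end{equation}
Away from $\pm\rho$, the function $F(\cdot,s)$ has second derivative $m_s(v):=q(v)(1-\rho sv)>0$. Its slope drops by $\lambda(1\mp s)/2$ at $\pm\rho$ and tends to $\pm\infty$ at $\pm1$.

Let $V^*(s,t)$ be the infimum of $\E G(S,T)$ over finite bi-martingales starting at $(s,t)$. It is symmetric and at most $G$. Concatenating bi-martingales shows that it is separately convex. By Jensen's inequality, it dominates every separately convex function below $G$. Our aim is to prove
\begin{equation}\label{eq:goal}
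V^*(0,0)\le\omega:=\min_{\mu\in\mathcal M}\int G\,d\mu .
\end{equation}
We first establish three analytic properties of $G$. We then locate the support of a minimizer and show that bi-martingales approach its cost.

\subsection{Double Tangents}

For $|s|<1$, write $F=\min(F^-,F^+)$, where
\[
F^+(v,s)=\varphi(v)-(1-s)\big[B(v)+\tfrac\lambda2(v-\rho)_+\big],\qquad F^-(v,s)=F^+(-v,-s).
\]
Each $F^\pm(\cdot,s)$ has a single concave kink. It therefore has a unique supporting line $\ell_s^\pm$ that touches it twice. Let the touching points be $v_1<-\rho<v_2$ for $F^-$, and $v_3<\rho<v_4$ for $F^+$. They lie in $(-1,1)$ and are smooth in $(s,\lambda)$ by the implicit function theorem. The tangent to $F(\cdot,s)$ at $v\in(-\rho,\rho)$ lies below $F(\cdot,s)$ exactly when $v_2\le v\le v_3$. We call $s$ \emph{exposed} if $v_2\le v_3$.

Put $g^\pm=\partial_sF^\pm$. Let $\kappa^\pm$ be the slope of the chord of $g^\pm$ between the two touching points of $F^\pm$. Using the sign that belongs to $v_i$, set $n_i=(g^\pm)'(v_i)-\kappa^\pm$ and $e_i=n_i^2/m_s(v_i)$. Differentiating the tangency conditions shows that $\partial_s\ell_s^\pm$ is this chord, and that
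\begin{equation}\label{eq:der}
\partial_sv_i=-\frac{n_i}{m_s(v_i)},\qquad(\partial_s^2\ell^\pm_s)(v_i)=-e_i .
\end{equation}
Since $F^+=\varphi-(1-s)g^+$, the number $(1-s)n_i$ for $i=3,4$ equals $\varphi'(v_i)$ minus the chord slope of $\varphi$. Thus
\begin{equation}\label{eq:n}
(1-s)|n_3|=\int_{v_3}^{v_4}\frac{v_4-v}{v_4-v_3}\,p(v)\,dv,\qquad
(1-s)|n_4|=\int_{v_3}^{v_4}\frac{v-v_3}{v_4-v_3}\,p(v)\,dv .
\end{equation}
The reflection $(v,s)\mapsto(-v,-s)$ gives the corresponding formulas for $n_2$ and $n_1$.

\begin{lemma}\label{lem:exposed}
If $s\in(0,1)$ is exposed, then so is every $s'\in(s,1)$.
\end{lemma}

\begin{proof}
Let $\lambda$ vary. The difference $v_3-v_2$ is even in $s$. Differentiating the tangency conditions in $\lambda$ gives $\partial_\lambda v_3<0<\partial_\lambda v_2$. The difference tends to $2\rho$ as $\lambda\to0$. It is negative for large $\lambda$, because $F(1,s)\to-\infty$. Hence it has a unique zero $\lambda_*(s)$, which is smooth and even, and $s$ is exposed exactly when $\lambda\le\lambda_*(s)$.

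It suffices to show that $\lambda_*''>0$ at every critical point of $\lambda_*$. Then $0$ is the only critical point, and $\lambda_*$ increases on $(0,1)$.

At a critical point, $v_2=v_3=:v_0\in(-\rho,\rho)$ and $\partial_sv_2=\partial_sv_3$, so $n_2=n_3$. The sign of $\lambda_*''$ is that of $\partial_s^2(v_3-v_2)$. For $i=2,3$ we have $\partial_sv_i=(\kappa^\pm-B'(v_i))/m_s(v_i)$, so (\ref{eq:der}) yields
\begin{equation}\label{eq:second}
m_s(v_0)\,\partial_s^2(v_3-v_2)=\partial_s(\kappa^+-\kappa^-)=\frac{e_3-e_4}{v_4-v_0}+\frac{e_2-e_1}{v_0-v_1}.
\end{equation}
Substitute $v=\tanh\xi$ and $v_i=\tanh\xi_i$ in (\ref{eq:n}). Then $|n_3|\sqrt{1-v_3^2}-|n_4|\sqrt{1-v_4^2}$ is a positive multiple of
\[
\int_{\xi_3}^{\xi_4}\frac{\sinh(\xi_4-\xi)-\sinh(\xi-\xi_3)}{\cosh\xi+\rho\sinh\xi}\,d\xi .
\]
The numerator is odd about the midpoint and positive to its left. The midpoint is positive, since $v_4>\rho>|v_3|$. The denominator is therefore smaller at each point on the left than at its mirror image, and the integral is positive. Together with the reflected statement, this gives $n_i^2(1-v_i^2)\le n_2^2(1-v_0^2)$ for $i=1,4$.

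Now $e_i=n_i^2(1-v_i^2)j(v_i)/(1-\rho^2)$, where
\[
j(v)=\frac{1-\rho^2v^2}{1-\rho sv}>0,\qquad j''(v)=-\frac{2\rho^2(1-s^2)}{(1-\rho sv)^3}<0 .
\]
As $n_2\ne0$, the right side of (\ref{eq:second}) is at least a positive multiple of
\[
\frac{j(v_0)-j(v_4)}{v_4-v_0}+\frac{j(v_0)-j(v_1)}{v_0-v_1},
\]
which is positive by strict concavity.
\end{proof}

\begin{lemma}\label{lem:convex}
The function $s\mapsto\varphi(s)+\ell_s^-(1)$ has a positive second derivative at every exposed $s\in(0,1)$.
\end{lemma}

\begin{proof}
Extrapolating (\ref{eq:der}) from $v_1,v_2$ to $1$ gives $\partial_s^2\ell^-_s(1)\ge-e_2(1-v_1)/(v_2-v_1)$. On $[v_1,v_2]$ we have $(v-v_1)/(v_2-v_1)\le(1+v)/(1+v_2)$. The reflection of (\ref{eq:n}) and the Cauchy--Schwarz inequality therefore give
\[
(1+s)|n_2|\le\frac{1-\rho^2}{1+v_2}\int_{v_1}^{v_2}\frac{dv}{(1-v)(1-\rho v)}
\le\frac{(1-\rho^2)(v_2-v_1)}{(1+v_2)\sqrt{(1-v_1)(1-v_2)(1-\rho v_1)(1-\rho v_2)}} .
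\]
Since $v_2<\rho<-v_1$, it follows that
\[
e_2\frac{1-v_1}{v_2-v_1}\le\frac{1-\rho^2}{(1+s)^2(1-\rho sv_2)}\cdot\frac{v_2-v_1}{1+v_2}\cdot\frac{1+\rho v_2}{1-\rho v_1}<\frac{1-\rho^2}{(1+s)^2(1-s)}\le\varphi''(s).\qedhere
\]
\end{proof}

\subsection{The Diagonal Derivative}

Let $\chi(v)=\artanh v-\artanh\rho v$. For $|v|\neq\rho$, put
\[
\psi(v):=f'(v)+g(v)-vg'(v)=(1+\rho)\big[\chi(v)-\tfrac\lambda2\sgn(v)\mathbf 1\{|v|>\rho\}\big],
\]
so that $\psi'=(1+\rho v^2)q$. Where $G$ is smooth and $s+t\ne0$, define
\[
M(s,t)=\frac{G_s+G_t}{s+t}=g'(s)+g'(t)+\frac{\psi(s)+\psi(t)}{s+t}.
\]
Differentiation gives
\begin{equation}\label{eq:Mt}
(s+t)M_t=m_s(t)-\frac{\psi(s)+\psi(t)}{s+t}=m_s(t)+g'(s)+g'(t)-M .
\end{equation}

\begin{lemma}\label{lem:M}
(a) There is a positive nondecreasing function $\beta$ on $[0,1)$ with the following property. At points of $\Omega$ where $M$ is defined, $M(s,t)\le\lambda/2+\beta(s)$ if $t>-\rho$, and $M(s,t)\ge\lambda+\beta(s)$ if $t<-\rho$.

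(b) On $(\rho,1)^2$, the function $(s+t)^2M_t$ is strictly increasing in $t$ and positive at $t=s$. In particular, $M$ is strictly increasing there in its larger argument and along the diagonal.
\end{lemma}

\begin{proof}
(a) Let $M^0$ denote $M$ with $\lambda=0$. Write $q(v)=\sum_kq_kv^{2k}$, where $q_k=1-\rho^{2k+2}$ is increasing in $k$. Then
\[
M^0(s,-\tau)=q_0+\sum_{k\ge1}\Big[\frac{q_k+\rho q_{k-1}}{2k+1}\sum_{i=0}^{2k}s^i\tau^{2k-i}-\frac{\rho q_{k-1}}{2k}(s^{2k}+\tau^{2k})\Big].
\]
All coefficients are nonnegative, because $(1+\rho)/(2k+1)\ge\rho/(2k)$. So this series is nondecreasing in $s,\tau\in[0,1)$. Let $\beta(s)$ be its value at $\tau=\rho$.

For $0\le t\le s$ we have $M^0(s,t)\le M^0(s,0)$. Indeed $B'(t)\le0$, and the mean of $(1+\rho v^2)q$ over $[-t,s]$ is at most its mean over $[0,s]$. Finally, $M-M^0=\lambda$ when $t<-\rho$. When $t>-\rho$, the difference is $0$, $\lambda/2$ or $\lambda$ times $1-(1+\rho)/(s+t)$, and hence is at most $\lambda/2$.

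(b) By (\ref{eq:Mt}), the $t$-derivative of $(s+t)^2M_t$ is
\[
(s+t)q(t)\big[(1-\rho st)q'(t)/q(t)-\rho(s+t)\big].
\]
It is positive because $q'/q\ge2t/(1-t^2)$, $1-\rho st\ge1-t^2$ and $2t>\rho(s+t)$. Also
\[
\sinh2\chi(s)=\frac{2s(1-\rho)(1-\rho s^2)}{(1-s^2)(1-\rho^2s^2)},
\]
so the value at $t=s$ is $(1+\rho)[\sinh2\chi(s)-2\chi(s)+\lambda]>0$.
\end{proof}

\subsection{The Support of an Optimal Measure}

\begin{lemma}[\textbf{Duality}]\label{lem:dual}
There are a minimizer $\mu$ in (\ref{eq:goal}) and a measure $\nu\ge0$ on $[0,1)$, with $\int(1-z^2)\,d\nu<\infty$, such that the continuous function
\[
V=\omega+\int E_z\,d\nu(z)
\]
satisfies $V\le G$. Moreover, $V=G$ on $\supp\mu$ and $\Phi_\mu=0$ on $\supp\nu$.
\end{lemma}

\begin{proof}
Impose (\ref{eq:M}) only for $z=0,1/n,\dots,(n-1)/n$. The unit mass at $(1,1)$ satisfies these constraints strictly. Lagrange duality therefore provides a minimizer $\mu_n$, with value $\omega_n\le\omega$, and a measure $\nu_n$ with $\omega_n+\int E_z\,d\nu_n\le G$. Evaluation at $(1,1)$ bounds $\int(1-z^2)\,d\nu_n$ uniformly.

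Along a subsequence, $\mu_n\to\mu$ weakly and $\nu_n\to\nu$ vaguely on $[0,1)$. Then $\mu\in\mathcal M$, so $\omega_n\to\int G\,d\mu=\omega$. The inequality $V\le G$ passes to the limit at levels below $1$. It extends to level $1$ because $|E_z|\le2(1-z)$ makes $V$ continuous. The remaining claims follow from $0\le\int(G-V)\,d\mu=-\int\Phi_\mu\,d\nu\le0$.
\end{proof}

If $\omega\ge0$, then (\ref{eq:goal}) holds because $V^*(0,0)\le G(0,0)=0$. \emph{Until (\ref{eq:goal}) is proved, we assume $\omega<0$.} Put
\[
c(s)=\nu([0,s]),\qquad L(s,t)=\omega+\int(s-z)_+(t+z)\,d\nu(z)\qquad(0\le s\le1,\ |t|\le1).
\]
The function $L$ is affine in $t$ and equals $V$ on $\Omega$. Convexity of $V(s,\cdot)$ gives $L\le V\le G$ on the whole domain of $L$. From the definition of $E_z$,
\begin{align}
V(s,t)-L(s,t)&=\int_{(s,1)}(-t-z)_+(z-s)\,d\nu(z)&&(t\le s),\label{eq:dev}\\
L_s+L_t&=(s+t)\,c(s)&&(s<1),\label{eq:Ldiag}
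\end{align}
where $L_s$ is the right derivative.

A \emph{contact} is a point of $\Omega$ where $V=G$. An \emph{exit} is a contact with $t>-\rho$.

\begin{lemma}\label{lem:contact}
(a) No contact has $t=-\rho$, or has the form $(s,-s)$ with $s\le\rho$. Hence the exits form a compact set on which $s+t\ge\varepsilon_0$ for some $\varepsilon_0>0$.

(b) At a contact with $s+t>0$ and $s<1$, the function $G$ is smooth and $V$ has the same partial derivatives as $G$. There $\nu(\{s\})=0$ and $c(s)=M(s,t)$.

(c) If $(s,t)$ is an exit, $0\le z<s$ and $\nu((z,s))=0$, then $t>-z$.
\end{lemma}

\begin{proof}
On any axis-parallel line, all kinks of $G$ and of $-V$ are concave, so none can occur at an interior minimum of $G-V$. This excludes $t=-\rho$. With (\ref{eq:Ldiag}) it also proves (b), since an atom of $\nu$ at $s$ would give $V$ a kink. For $s\le\rho$ we have $V(s,-s)\le\omega<0\le G(s,-s)$, which completes (a).

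For (c), suppose $t\le-z$. Then $V(s,t)\le\omega<0$ and $-\rho<t\le0$. The line $L(s,\cdot)-F(s,\cdot)$ lies below $F(\cdot,s)$ and touches it at $t$. On $(-\rho,\rho)$, the function $F(\cdot,s)$ is convex with minimum $0$ at $0$. So the line is nonnegative at $t$ and has nonpositive slope, whence $F(s,-s)=F(-s,s)\ge0$. Since $F(s,\cdot)$ is affine and $F(s,1)=\varphi(s)\ge0$, we get $F(s,t)\ge0$. As $F(t,s)\ge0$ too, $G(s,t)\ge0$, a contradiction.
\end{proof}

Let $\bar s$ be the largest level in $\supp\mu$.

\begin{lemma}[\textbf{Structure}]\label{lem:support}
The support of $\mu$ consists of exits and exactly one further point $(b,-b)$, with $\rho<b<1$. Every $z\in\supp\nu\cap(0,\bar s]$ is the level of an exit.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $z\in\supp\nu\cap(0,\bar s]$ and $0<\varepsilon<z$. We claim that $\supp\mu$ has a point with $s+t>0$ and $z-\varepsilon<s\le z$. Otherwise $\Phi_\mu$ is differentiable at $z$, and on $(z-\varepsilon,z]$ it is $C^1$ with $\Phi_\mu''(y)=-2\mu\{s>y\}<0$ almost everywhere. Since $z$ is a zero of $\Phi_\mu\ge0$, we have $\Phi_\mu'(z)=0$. This makes $\Phi_\mu$ negative to the left of $z$, which is impossible.

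\emph{Step 2.} Call a point of $\supp\mu$ \emph{bad} if $-s<t<-\rho$. Suppose that bad points exist, and let $s_*$ be the infimum of their levels. For a bad point $(s,-\tau)$, the inequality $(G-V)(s,\tau)\ge(G-V)(s,-\tau)$ gives
\[
s\,c(0)\le L_t\le g(s)+sg(\tau)/\tau .
\]
By (\ref{eq:Fphi}), $c(0)<\lambda$.

By Step 1 and compactness, every $z\in\supp\nu\cap(0,s_*)$ is the level of an exit. If $s_*\in\supp\nu$, then $s_*$ is the level of an exit or of a bad point. By Lemma~\ref{lem:contact}(b), $\nu$ has no atom in $(0,s_*]$. Consequently, for $u\le s_*$ with $u<1$, either $c(u)=c(0)$, or $c(u)=c(z)$ for the exit level $z=\sup(\supp\nu\cap[0,u))$. In both cases Lemmas~\ref{lem:contact}(b) and \ref{lem:M}(a) give
\[
c(u)<\lambda+\beta(u).
\]
If $s_*<1$, this inequality persists slightly beyond $s_*$ by right continuity.

Take a bad point whose level is sufficiently close to $s_*$, and move from it a short distance in the direction $(-1,-1)$. Along the way, $G-V$ has derivative $-(s+t)(M-c)<0$ almost everywhere, by (\ref{eq:Ldiag}) and Lemma~\ref{lem:M}(a). This contradicts $V\le G$. So no point is bad, and Step 1 proves the last assertion of the lemma.

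\emph{Step 3.} On $(\rho,1)$, the derivative of $(G-V)(s,-s)$ is $2\psi(s)-4g(s)+2\int(s-z)_+\,d\nu$. It tends to $+\infty$ at $1$, so $(1,-1)$ is not a contact. It is strictly convex, whereas two contacts would give it three zeros. Thus there is at most one contact of the form $(b,-b)$.

\emph{Step 4.} Suppose that $\supp\mu$ contains only exits. Since $\omega<0$, we have $\bar s>\rho$. For each $z\in\supp\nu\cap[0,\bar s)$, the equality $\Phi_\mu(z)=0$ yields an exit in $\supp\mu$ with $s>z$ and $t\le-z$. In particular, $z<\rho$. If there is any such $z$, there is therefore a largest one, and it contradicts Lemma~\ref{lem:contact}(c).

Hence $V=\omega$ up to level $\bar s$. An exit $(s,t)\in\supp\mu$ then minimizes $G$ on $[-s,s]^2$ with a negative value, and $t>0$ by Lemma~\ref{lem:contact}(c). One of $F(s,t)$ and $F(t,s)$ is negative. Suppose it is the first; the other case is the same. Then $g(s)>0$ by (\ref{eq:Fphi}). From $G(s,t)\le G(s,0)$ we get $F(t,s)\le-tg(s)<0$, so $g(t)>0$ as well. But then $G(s,-t)=G(s,t)-2tg(s)-2sg(t)<G(s,t)$, a contradiction.
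\end{proof}

\subsection{Attaining the Linear Program}

The function $\Xi=V^*-V$ is symmetric and nonnegative, and it vanishes at contacts and at their symmetric images. Since $V(0,0)=\omega$, we must show that $\Xi(0,0)=0$. Suppose that $V$ is affine on an axis-parallel segment from $P$ to a zero $P_0$ of $\Xi$. Then $\Xi$ is convex on the segment, so every point $P'$ of it satisfies
\begin{equation}\label{eq:rule}
\Xi(P')\le\frac{|P'-P_0|}{|P-P_0|}\,\Xi(P).
\end{equation}

\begin{lemma}\label{lem:top}
Either $\Xi(0,0)=0$, or $\Xi(\hat z,-\hat z)=0$ for some exit level $\hat z\le b$.
\end{lemma}

\begin{proof}
If $\bar s=b$, there is an exit at level $b$, since otherwise $\Phi_\mu<0$ just below $b$. We then take $\hat z=b$.

Now let $s_1:=\bar s>b$, and choose an exit $(s_1,\sigma_1)$. All points of $\supp\mu$ above level $b$ have $t>-\rho>-b$, so $\Phi_\mu>0$ on $[b,s_1)$. Let $s_0$ be the largest point of $\supp\nu\cap[0,b]$, with $s_0=0$ if there is none. Then $s_0<b$ and $\nu((s_0,s_1))=0$. On $[s_0,s_1]\times[-1,1]$, the function $L$ is affine in each variable, with mixed derivative $c:=c(s_0)$. Since $G_s\to+\infty$ as $s\to1$, we have $s_1<1$. Hence $c=M(s_1,\sigma_1)$.

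\emph{Case 1: $s_0=0$.} Here $V=\omega+cst$ on $[-s_1,s_1]^2$, and $\sigma_1>0$ by Lemma~\ref{lem:contact}(c). Tangency at $(b,-b)$ gives $cb=G_t(b,-b)=2g(b)-\psi(b)$. Comparing $G-V$ at $(b,b)$ and at $(b,-b)$ gives $cb\le2g(b)$, so $\psi(b)\ge0$. Therefore
\[
bM(b,b)-cb=2f'(b)=2\big(\artanh b-\rho\artanh\rho b-\tfrac\lambda2\big)>\frac{2\psi(b)}{1+\rho}\ge0 .
\]
If $\sigma_1>b$, Lemma~\ref{lem:M}(b) would give $c>M(b,b)$. So $\sigma_1\le b$.

Apply (\ref{eq:rule}) with the zeros $(s_1,\sigma_1)$ and $(b,-b)$. For some $\vartheta<1$,
\[
\Xi(b,\sigma_1)\le\vartheta\,\Xi(-b,\sigma_1)=\vartheta\,\Xi(b,-\sigma_1)\le\vartheta\,\Xi(b,\sigma_1).
\]
Thus $\Xi$ vanishes at the four points $(\pm b,\pm\sigma_1)$, and hence at the origin.

\emph{Case 2: $s_0>0$.} Choose an exit $(s_0,\sigma_0)$. Then also $c=M(s_0,\sigma_0)$.

We first show that $\sigma_0>\rho$. Suppose instead that $|\sigma_0|<\rho$. The line $y_s=L(s,\cdot)-F(s,\cdot)$ lies below $F(\cdot,s)$, and it touches at $\sigma_0$ when $s=s_0$. So $s_0$ is exposed, and by Lemma~\ref{lem:exposed} every $s\in[s_0,s_1]$ is exposed. For these $s$, the line $\ell_s^-$ lies below $F(\cdot,s)$ and touches it at $v_1$ and $v_2$. By Lemma~\ref{lem:convex},
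\[
\zeta(s):=\ell_s^-(1)-y_s(1)=\varphi(s)+\ell_s^-(1)-L(s,1)
\]
is strictly convex on $[s_0,s_1]$. For $s=s_i$ with $i=0,1$, the affine function $\ell_s^--y_s$ is nonnegative at $v_1$ and nonpositive at $\sigma_i>v_1$, so $\zeta(s_i)\le0$. For $s=b$, it is nonpositive at $-b$ and nonnegative at $v_2>-b$, so $\zeta(b)\ge0$. This contradicts strict convexity. Hence $\rho<\sigma_0\le s_0$.

Next we show that $\sigma_1\le\sigma_0$. The function $(G-L)(\cdot,\sigma_0)$ is strictly convex on $[s_0,s_1]$, with zero derivative at $s_0$. Therefore
\[
0<(G-L)_s(b,\sigma_0)-(G-L)_s(b,-b)=(b+\sigma_0)(g'(b)-c)+g(b)+g(\sigma_0).
\]
By (\ref{eq:Fphi}), $c<g'(b)+\lambda/2<g'(s_0)+\lambda/2$. Inserting this in (\ref{eq:Mt}) gives
\[
(s_0+\sigma_0)M_t(s_0,\sigma_0)>m_{s_0}(\sigma_0)+B'(\sigma_0)\ge p(\sigma_0)+B'(\sigma_0)\ge0,
\]
where the last step uses
\[
-B'(v)=\frac\rho2\log\frac{1-\rho^2v^2}{1-v^2}\le\frac{\rho(1-\rho^2)v^2}{2(1-v^2)}\le p(v).
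\]
By Lemma~\ref{lem:M}(b), $M(s_0,\cdot)$ is strictly increasing on $[\sigma_0,1)$. Suppose $\sigma_1>\sigma_0$. Move from $(s_0,\sigma_0)$ up to $(s_0,\min(s_0,\sigma_1))$, then along the diagonal if necessary, and then right to $(s_1,\sigma_1)$. The function $M$ strictly increases along this path, although it equals $c$ at both ends. So $\sigma_1\le\sigma_0$.

Finally, apply (\ref{eq:rule}) four times, with the zeros $(-\sigma_0,-s_0)$, $(b,-b)$, $(s_1,\sigma_1)$ and $(s_0,\sigma_0)$ in turn. On the first segment, $V$ is affine by symmetry and (\ref{eq:dev}). The other three lie in $\Omega$ at levels in $[s_0,s_1]$. For some $\vartheta<1$ we obtain
\[
\Xi(s_0,-s_0)\le\vartheta\,\Xi(b,-s_0)\le\vartheta\,\Xi(b,\sigma_1)\le\vartheta\,\Xi(s_0,\sigma_1)\le\vartheta\,\Xi(s_0,-s_0).
\]
Thus $\hat z=s_0$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To finish (\ref{eq:goal}), take $\hat z$ as in Lemma~\ref{lem:top}. The set $\mathcal K=(\supp\nu\cap(0,\hat z])\cup\{\hat z\}$ consists of exit levels. It is therefore compact, with least element $a>0$.

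Let $z<z'$ be points of $\mathcal K$ such that $\nu((z,z'))=0$ or $z'-z<\varepsilon_0$. By Lemma~\ref{lem:contact}(c) or (a), respectively, an exit at level $z'$ has $t>-z$. By symmetry and (\ref{eq:rule}),
\[
\Xi(z,-z')=\Xi(z',-z)\le\Xi(z',-z').
\]
The function $V^*(z,\cdot)-L(z,\cdot)$ is convex and nonnegative, and it vanishes at an exit to the right of $-z$. Its value at $-z$ is thus at most its value at $-z'$. With (\ref{eq:dev}), this gives
\[
\Xi(z,-z)\le\Xi(z',-z')+(z'-z)^2\,\nu((z,z')).
\]
For $0<\varepsilon<\varepsilon_0$, join $a$ to $\hat z$ by a finite increasing chain in $\mathcal K$, each step of which either crosses a gap of $\mathcal K$ or is shorter than $\varepsilon$. Summing gives $\Xi(a,-a)\le\varepsilon^2\nu([a,\hat z])$. Hence $\Xi(a,-a)=0$.

Since $\nu((0,a))=0$, an exit at level $a$ has $t>0$ by Lemma~\ref{lem:contact}(c). So (\ref{eq:rule}) and symmetry give $\Xi(\pm a,0)=0$. As $V(\cdot,0)$ is constant on $[-a,a]$, we conclude that $\Xi(0,0)=0$. This proves (\ref{eq:goal}) for every $\lambda>0$.

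Lemma~\ref{lem:protocol} gives $R_\infty\ge R^*$. For the reverse inequality, fix $D>0$ with $R_\infty(D)>0$. The convex function $R_\infty$ has a subgradient $-\lambda<0$ at $D$. By Lemma~\ref{lem:protocol}, this implies $V^*(0,0)\ge2R_\infty(D)-2\lambda(\delta-D)$. Every measure $\mu'$ feasible in (\ref{eq:LP}) therefore satisfies
\[
\int J\,d\mu'=\int G\,d\mu'+\lambda\int\gamma\,d\mu'\ge V^*(0,0)+2\lambda(\delta-D)\ge2R_\infty(D).\qedhere
\]
\end{proof}

\section{Explicit Solution at Small Distortion}

Let $\theta=\delta/(1-\delta)$ and $\eta(z)=z\log z-z+1$.

\begin{theorem}\label{thm:ode}
Fix $\delta\in(0,1/2)$. For all sufficiently large $\lambda$, there are $\rho<a<b<1$ and a function $\sigma$ on $[a,b]$, with $\rho<\sigma(s)\le s$, such that $G(b,\cdot)$ has the same tangent line at $-b$ and at $\sigma(b)$,
\begin{equation}\label{eq:ode}
\sigma'(s)=\frac{(1+\rho)\,[\chi(s)+\chi(\sigma)-\lambda]}{(s+\sigma)(1-\rho s\sigma)\,q(\sigma)},\qquad\sigma(a)=a,
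\end{equation}
and the following holds. Put
\[
P(s)=\frac12\exp\Big(-\int_a^s\frac{2\,du}{u+\sigma(u)}\Big).
\]
Let $\mu_\lambda$ place mass $1/2$ at $(a,a)$, mass $-P'(s)\,ds$ at $(s,\sigma(s))$ for $a<s<b$, and mass $P(b)$ at $(b,-b)$. Then
\[
R^*(D_\lambda)=\frac12\int J\,d\mu_\lambda,\qquad\text{where }D_\lambda=\delta-\frac12\int\gamma\,d\mu_\lambda .
\]
The values $D_\lambda$ cover all sufficiently small $D>0$. As $D\to0$,
\[
R^*(D)=\Hb(\delta)-\Hb(D)+\Gamma D^2+O(D^3),\qquad
\Gamma=(1-\delta)\eta(\theta^{-2})+\delta\,\eta(\theta^2)+\frac{1-\delta}{\theta}\int_{\theta^2}^1\eta(z)\,dz .
\]
\end{theorem}

\begin{proof}
Put $d=1/(1+e^\lambda)$. Implied constants may depend on $\delta$.

\emph{Rescaling.} Give $(u_1,u_2)$ the weight $\frac14(1+\rho u_1u_2)(1+su_1)(1+tu_2)$. For each terminal and each value of its own symbol, multiply the weight of that value by the binary divergence $\mathrm{KL}(\pi\|d)$, where $\pi$ is the conditional error probability of the terminal's best guess. Let $\Lambda(s,t)$ be the sum of these four nonnegative terms. The identity $\mathrm{KL}(\pi\|d)=-\Hb(\pi)+\lambda\pi-\log(1-d)$ and the computation in Lemma~\ref{lem:protocol} give
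\[
\Lambda=G-\alpha_0-\alpha_1st,\qquad\alpha_0=2\Hb(\delta)-2\lambda\delta+2\log(1-d),\qquad\alpha_1=2\lambda\delta+O(1).
\]
Write $s=1-xd$ and $t=\pm(1-yd)$, with $x,y>0$. Then $\Lambda/d$ extends smoothly in $(x,y,d)$ to $d=0$, where it equals
\[
(1+\rho)\Big[\eta\Big(\frac{\theta x}2\Big)+\eta\Big(\frac{\theta y}2\Big)\Big]\ \ (t>0),\qquad
(1-\rho)\Big[\eta\Big(\frac x{2\theta}\Big)+\eta\Big(\frac y{2\theta}\Big)\Big]\ \ (t<0).
\]
The common-tangent condition says that $\Lambda_t(b,-b)$ and $\Lambda_t(b,\sigma(b))$ both equal a chord slope of order $d$. With $b=1-xd$ and $\sigma(b)=1-yd$, it has the nondegenerate solution $(x,y)=(2\theta,2/\theta)$ at $d=0$. The implicit function theorem gives a solution for small $d$. In these coordinates, the right side of (\ref{eq:ode}) is $d$ times a smooth function. Its solution therefore satisfies $y=2/\theta+O(d)$ for $\theta\le x\le3/\theta$. It meets $y=x$ once, which defines $a$.

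\emph{A dual solution.} Put $c(s)=M(s,\sigma(s))$ on $[a,b]$, so that $c=\alpha_1+O(1)>0$. Equation (\ref{eq:ode}) says that $\sigma'G_{tt}=(\psi(s)+\psi(\sigma))/(s+\sigma)$. With (\ref{eq:Mt}), this gives
\[
(s+\sigma)c'=G_{ss}-\sigma'^2G_{tt}>0,\qquad\frac{d}{ds}G_t(s,\sigma(s))=c(s).
\]
Let $\nu$ have mass $c(a)$ at $0$ and density $c'$ on $[a,b]$, and extend $c$ by $c(s)=\nu([0,s])$. Set
\[
V=G(a,a)-a^2c(a)+\int E_z\,d\nu .
\]
At $(a,a)$ we have $G=V$ and $G_t=ac(a)=V_t$. Along the curve $(s,\sigma(s))$, both $G_t$ and $V_t$ have derivative $c$, and $G_s+G_t=V_s+V_t$. So $G$ and $V$ agree to first order on the curve. They also agree to first order at $(b,-b)$, by the common-tangent condition and because $G_s+G_t=V_s+V_t=0$ there.

We check that $V\le G$ on $\Omega$. We have $c(a)-\alpha_1=\Lambda_t(a,a)/a=O(d)$ and $\nu([a,b])=O(1)$. Hence $V-\alpha_0-\alpha_1st=O(d)$ uniformly. If $1-|t|\ge\xi d$ with $\xi>3/\theta$, then each conditional error probability for $U_2$ is at least $\theta\xi d/2$, so $\Lambda\ge(1-\rho)d\,\eta(\theta\xi/2)$. For a large constant $\xi$, this proves $V\le G$ outside the two corners $x\le y\le\xi$.

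In these corners,
\[
G_{ss}\ge\frac{\mathrm{const}}{xd},\qquad G_{tt}\ge\frac{\mathrm{const}}{yd},\qquad G_{st}-c=\frac\rho2\log xy+O(1).
\]
Three cases remain.
\begin{itemize}
\item For $s\ge b$ in either corner, and for $s\le a$ in the upper corner, $V$ equals a function that is affine in each variable. For small $d$, the displayed bounds make $G$ minus this function jointly convex on $0<x,y\le\xi$. It has a zero with vanishing gradient there, so it is nonnegative.
\item For $a\le s\le b$ in the upper corner, $G-V$ is convex in $t$ and has a double zero at $\sigma(s)$.
\item For $s\le b$ in the lower corner, $(G-V)(s,-s)$ has second derivative $2\psi'-4g'+2c>0$ and a double zero at $b$. It is thus nonnegative and nonincreasing. Its derivative is $-2(G-V)_t(s,-s)$, so convexity in $t$ gives $G-V\ge0$.
\end{itemize}

\emph{Optimality.} Write $\Phi=\Phi_{\mu_\lambda}$. On $(a,b)$ we have $\Phi''(z)=-(z+\sigma(z))P'(z)-2P(z)=0$, and $\Phi(b)=\Phi'(b)=0$. So $\Phi=0$ on $[a,1)$, and then $\Phi(z)=z(a-z)$ on $[0,a]$. Thus $\mu_\lambda\in\mathcal M$ and $\int G\,d\mu_\lambda=\int V\,d\mu_\lambda=V(0,0)$. Every $\mu\in\mathcal M$ has $\int G\,d\mu\ge V(0,0)$. Hence $\mu_\lambda$ is optimal in (\ref{eq:LP}) at $D_\lambda$.

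\emph{Expansion.} At each atom, the two terms of $\Lambda$ with weight of order one have $\pi=d+O(d^2)$ and contribute $O(d^3)$. To leading order, each of the other two terms has weight $(1+\rho)d$ and $\pi=d/\theta^2$ at $(a,a)$, and weight $(1-\rho)d$ and $\pi=\theta^2d$ at $(b,-b)$. Both $P(b)$ and $-P'$ equal $1/2+O(d)$. Adding the contributions gives $\int\Lambda\,d\mu_\lambda=2\Gamma d^2+O(d^3)$. The same estimates give $D_\lambda=d+O(d^2)$. Since $\int st\,d\mu_\lambda=0$,
\[
\tfrac12\int\Lambda\,d\mu_\lambda=R^*(D_\lambda)-\Hb(\delta)+\Hb(D_\lambda)+\mathrm{KL}(D_\lambda\|d),
\]
and the last term is $O(d^3)$. Finally, $D_\lambda$ is continuous in $\lambda$, so it takes all small positive values.
\end{proof}

The measure $\mu_\lambda$ describes a simple conversation. Each terminal first sends its bit through a binary symmetric test channel with crossover probability $(1-a)/2$. If the two descriptions agree, the terminals stop. Otherwise they take turns adding small amounts of evidence, until one of them retracts its description or both reach reliability $b$.

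For comparison, at small $D$ the Wyner--Ziv rate used in \cite{WAL} is $\Hb(\delta)-\Hb(D)+\rho\log(1/\theta)D+O(D^2)$. Theorem~\ref{thm:ode} shows that adaptation removes the linear term, and that no code removes the term $\Gamma D^2$.

\section{Conclusion}

We evaluated the unlimited-message two-way RD function of the DSBS for equal Hamming distortions. This determines the minimum common distortion over modulo-additive and AWGN TWCs with independent noises and equal one-way capacities. The linear program is exact for every $\delta\in(0,1/2)$ and $D>0$. Its solution by (\ref{eq:ode}) is proved only below a distortion threshold that depends on $\delta$ and that we have not made explicit. The proof uses the symmetry between the terminals, and the full region for unequal capacities or distortions remains open.

\end{document}
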